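# Optimal Error Exponent of Majority Sentiment Detection in Ising Networks of Bounded Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the error probability of majority sentiment detection can decay when both the social network and the detector are chosen optimally. The sentiments follow an Ising model without external influence, in which the absolute connection strengths at each user add up to at most $\beta$. They are measured through any memoryless symmetric channel that is not noiseless. We prove a lower bound on the error of every detector on every such network, and show that the complete graph meets this bound in the exponent. The optimal exponent is explicit for all $\beta$ and all such channels. For the binary symmetric channel it is attained by the plain majority vote. For that channel and $\beta>1$, it stops improving once the noise falls below a positive threshold.

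## I. Introduction

Connected members of a social network tend to agree. A pollster who reads each member's sentiment with some error can benefit from this agreement, much as a receiver benefits from the redundancy of a code.

Tong and Negi [1] studied this effect for the detection of the majority sentiment. Their prior is an Ising model, their measurements pass through a binary symmetric channel (BSC) with cross-over probability $p$, and their detector is the majority vote. They showed that the error stays positive on the empty graph and on the chain. On the complete graph above a critical strength, they showed that it decays exponentially and gave a lower estimate of the exponent. Their sequel [2] improves the underlying Hoeffding bound and treats supermajorities, external influence, partial polling and more graphs, again with a counting detector. For the related problem of detecting a latent bit, Prabhu, Negi and Rodrigues [3] compared exponent bounds numerically on three topologies.

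We ask how far the exponential decay in [1] can be improved by a sharper analysis, a better detector or a better network. The complete graph in [1] is scaled so that the total strength at each user is a constant. We keep this constraint, call the constant $\beta$, and allow any topology with any weights of either sign. Without external influence, the largest possible exponent over the BSC is

$$
\max_{s\ge0}\Big\{\log\cosh s-\frac{s^2}{2\beta}\Big\}-\max_{s\ge0}\Big\{\frac12\log\big(1+4p(1-p)\sinh^2s\big)-\frac{s^2}{2\beta}\Big\}, \tag{1}
$$

and the majority vote on the complete graph attains it. We also find the optimal exponent for every other symmetric channel that is not noiseless, including partial polling and Gaussian scores. The complete graph remains optimal there, with the maximum a posteriori (MAP) detector. To our knowledge, no matching lower bound on the error over all such networks was previously available.

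The proof compares noisy measurements with erasures, one user at a time. Comparisons of this kind appear in Polyanskiy and Wu [4], Samorodnitsky [5], and recently Hassani, Kudekar, Mondelli and Urbanke [6]. To reach the exact exponent, we prove a comparison for Chernoff coefficients of every order in $[0,1]$, with erasure weights that are tuned to $\beta$ and need not sum to one. We then reveal users in random order, as in coordinate localization [7], and control each step by a recursion in the tradition of Thompson's mean-field bound [8] and Weitz's tree recursion [9]. Our softening of the hypotheses is related to the blowing-up method [10].

Section II gives the model and Section III proves the lower bound. Section IV shows that the complete graph attains it and discusses two other networks. Section V gives numerical values, and Section VI concludes.

## II. System Model

Let $V=\{1,\dots,n\}$ be the set of users and $\mathbf X\in\{-1,1\}^n$ their sentiments. For odd $n$, the majority sentiment is $\operatorname{sign}(\mathbf 1^T\mathbf X)$. Logarithms are natural, and $\ell(s)=\log\cosh s$.

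### A. Measurement Model

The detector observes the pairs $(\rho_i,Y_i)$. The *reliabilities* $\rho_i$ are independent copies of a random variable $\rho\in[0,1]$, and are independent of $\mathbf X$. Given $\mathbf X$ and $\boldsymbol\rho=(\rho_i)$, the $Y_i\in\{-1,1\}$ are independent, with

$$\mathbb P(Y_i=y\mid\mathbf X,\boldsymbol\rho)=\tfrac12(1+\rho_iX_iy).$$

We assume $\mathbb E\rho<1$, which excludes only the noiseless channel. Every memoryless symmetric binary-input channel is equivalent to one of this form [11, Ch. 4]. The BSC has $\rho\equiv1-2p$ with $0<p<\frac12$, and the partial polling of [2] has $\rho\in\{0,1-2p\}$.

### B. Network Model

The prior is

$$\mu(x)\propto\exp\big(\tfrac12x^TJx+h^Tx\big),$$

where $J$ is a real symmetric matrix with zero diagonal. For fixed $\beta>0$ and $h_0\ge0$, we assume

$$\max_i\sum_j|J_{ij}|\le\beta,\qquad \max_i|h_i|\le h_0. \tag{2}$$

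The complete graph of [1] with parameter $\theta$ has $h=0$ and $J_{ij}=\beta/n$ for $i\ne j$, where $\beta=2\theta$.

For an event $\mathcal A\subseteq\{-1,1\}^n$, put $\mathcal A_+=\mathcal A$, $\mathcal A_-=\mathcal A^c$ and $P_\pm(y)=\mathbb P(\mathbf X\in\mathcal A_\pm,\mathbf Y=y\mid\boldsymbol\rho)$. The smallest error probability in deciding whether $\mathbf X\in\mathcal A$ is that of the MAP detector, which knows $J$ and $h$:

$$P_e^*(\mathcal A)=\mathbb E\sum_y\min\{P_+(y),P_-(y)\}.$$

For the majority event we write simply $P_e^*$.

## III. Error Probability under an Arbitrary Network

Define

$$f(s)=\ell(s)-\frac{s^2}{2\beta},\qquad B(t)=\mathbb E\sqrt{1-\rho^2t^2},$$

$$F_0=\max_{s\ge0}f(s),\qquad F_1=\max_{s\ge0}\{f(s)+\log B(\tanh s)\},\qquad \mathcal E=F_0-F_1.$$

For the BSC, $\mathcal E$ equals (1). The letter $C$ denotes constants that depend only on $\beta$, $h_0$ and $\mathbb E\rho$, and may change from line to line.

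**Theorem 1.** *For every $n\ge3$, every network satisfying (2) and every event $\mathcal A$,*

$$P_e^*(\mathcal A)\ge\min\{\mu(\mathcal A),\mu(\mathcal A^c)\}\,\exp\big(-n\mathcal E-Cn^{2/3}\log^2n\big).$$

**Theorem 2.** *Let $h=0$. As $n\to\infty$ through odd integers,*

$$-\frac1n\log\inf_JP_e^*\longrightarrow\mathcal E,$$

*where the infimum is over all $J$ satisfying (2). The complete graph attains this exponent.*

We prepare the proofs with five lemmas. The first concerns the Chernoff coefficient of two binary laws with means $t,t'\in(-1,1)$,

$$c_\alpha(t,t')=\frac12\sum_{x=\pm1}(1+xt)^\alpha(1+xt')^{1-\alpha},\qquad 0\le\alpha\le1.$$

Since $1+x\tanh a=e^{xa}/\cosh a$,

$$c_\alpha(\tanh a,\tanh a')=\frac{\cosh(\alpha a+(1-\alpha)a')}{\cosh^\alpha a\,\cosh^{1-\alpha}a'}. \tag{3}$$

**Lemma 1.** *For all $\alpha,r\in[0,1]$, real $a,a'$, and $t,t'\in(-1,1)$:*

(a) $c_\alpha(\tanh a,\tanh a')\ge1/\cosh\frac{a-a'}2$.

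(b) $c_\alpha(rt,rt')^2\ge1-r^2+r^2c_\alpha(t,t')^2$.

*Proof.* For part (a), let $\eta=|a-a'|/2$. By (3) and Taylor's formula, $-\log c_\alpha=\int T(z)\operatorname{sech}^2z\,dz$. Here $T$ is a tent function supported between $a'$ and $a$, of height $2\eta\alpha(1-\alpha)\le\eta/2$. For $0<u<\eta/2$, the set $\{T>u\}$ is an interval of length at most $2(\eta-2u)$. Among intervals of a given length, the centered one maximizes the integral of $\operatorname{sech}^2$. Hence

$$-\log c_\alpha\le\int_0^{\eta/2}2\tanh(\eta-2u)\,du=\ell(\eta).$$

For part (b), symmetry and continuity let us assume $r>0$, $t>t'$ and $k:=2\alpha-1\in(0,1)$. For $\tau\ge1$ let

$$\phi(\tau)=\sum_{x=\pm1}(\tau+xt)^\alpha(\tau+xt')^{1-\alpha}=2\tau\,c_\alpha(t/\tau,t'/\tau).$$

The claim says that $\phi(\tau)^2-4\tau^2$ is at least as large at $\tau=1/r$ as at $\tau=1$. It therefore suffices to show that $\Xi:=\phi\phi'/(2\tau)\ge2$.

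Define $a,b>0$ by $e^{2a}=\frac{\tau+t}{\tau+t'}$ and $e^{2b}=\frac{\tau-t'}{\tau-t}$. Then

$$\tau+t'=\frac{2\tau e^{-a}\sinh b}{\sinh(a+b)},\qquad \tau-t'=\frac{2\tau e^{b}\sinh a}{\sinh(a+b)},$$

which gives

$$\frac{\phi}{2\tau}=\frac{e^{ka}\sinh b+e^{-kb}\sinh a}{\sinh(a+b)},\qquad
\phi'=e^{ka}(\cosh a-k\sinh a)+e^{-kb}(\cosh b+k\sinh b).$$

Regard $\Xi$ as a function of $a,b\ge0$. The first term of $\phi'$ equals $\alpha e^{-2(1-\alpha)a}+(1-\alpha)e^{2\alpha a}$, which is at least $1$ by convexity. The same holds for the second term. When $ab=0$ we have $\phi/(2\tau)=1$, so $\Xi\ge2$ there.

Now put

$$M=a+b,\quad D=a-b,\quad q(M)=\frac{\sinh kM}{\sinh M},\quad N=k(\cosh M-\cosh D)+\sinh D.$$

Multiplying out gives

$$\Xi=e^{kD}\big[\cosh kM-qN+\cosh D-k\sinh D\big],$$

which is continuous on $\{|D|\le M\}$ with $q(0)=k$. Differentiation gives

$$\partial_M\Xi=-e^{kD}q'N,$$

$$\partial_D\Xi=e^{kD}\Big[q'\sinh M+(1-k^2)\big(q(\cosh M-\cosh D)+\sinh D\big)\Big].$$

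Since $x\coth x$ is increasing, $q'/q=k\coth kM-\coth M<0$. Thus $q'<0$ and $q\le k$.

Suppose that the minimum of $\Xi$ on a triangle $\{|D|\le M\le M_0\}$ is attained at a point with $|D|<M$. There $\partial_D\Xi=0$, so

$$N\ge q(\cosh M-\cosh D)+\sinh D=\frac{-q'\sinh M}{1-k^2}>0.$$

Hence $\partial_M\Xi>0$, and decreasing $M$ slightly lowers $\Xi$, a contradiction. The minimum is therefore attained where $|D|=M$, that is, where $ab=0$. So $\Xi\ge2$ everywhere. ∎

To pass from Chernoff coefficients to error probabilities, we soften both the hypotheses and the minimum. Assume that $\mathcal A_+$ and $\mathcal A_-$ are nonempty, since otherwise Theorem 1 is trivial. Set

$$K=n^{1/3},\qquad\delta=n^{-1/3},\qquad H=\beta+h_0,\qquad\Lambda=H+\tfrac12\log n.$$

With $d$ the Hamming distance, define

$$\nu_\pm(x)=\mu(x)\,n^{-d(x,\mathcal A_\pm)},\qquad\Psi(a,b)=\min_{0\le\alpha\le1}a^\alpha b^{1-\alpha}e^{-K\alpha(1-\alpha)}\quad(a,b>0).$$

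Then $\nu_\pm\le\mu\le\nu_++\nu_-$. Flipping one sentiment changes $\mu$ by a factor of at most $e^{2H}$, and $\nu_\pm$ by a factor of at most $e^{2\Lambda}$.

An *observation* $o$ is a list of outputs for a set of users, each measured with a fixed reliability. Reliability $1$ reveals a sentiment exactly. Write $\nu_\pm[o]=\sum_x\nu_\pm(x)\mathbb P(o\mid x)$, define $\mu[o]$ in the same way, and put $\Psi[o]=\Psi(\nu_+[o],\nu_-[o])$.

**Lemma 2.**

(a) *We have $e^{-K/4}\min\{a,b\}\le\Psi(a,b)\le\min\{a,b\}$, with equality on the right if $|\log(a/b)|\ge K$.*

(b) *Let $o$ be an observation that does not involve user $v$. Let $t_\pm$ be the conditional mean of $x_v$ given $o$ under $\nu_\pm$, and let $\alpha$ attain the minimum in $\Psi[o]$. Then $|t_\pm|\le\tanh\Lambda$. Measuring $v$ with reliability $r$ changes $\log(\nu_+[o]/\nu_-[o])$ by at most $2\Lambda$, and*

$$e^{-\Lambda^2/K}c_\alpha(rt_+,rt_-)\le\frac{\sum_{y=\pm1}\Psi[o,y]}{\Psi[o]}\le c_\alpha(rt_+,rt_-).$$

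*Proof.* The logarithm of the expression minimized in $\Psi(a,b)$ is the convex quadratic

$$\Gamma(\alpha)=\log b+\alpha\log(a/b)-K\alpha(1-\alpha).$$

The bounds in (a) follow from $\alpha(1-\alpha)\le\frac14$ and from evaluating $\Gamma$ at the endpoints. If $|\log(a/b)|\ge K$, then $\Gamma$ is monotone on $[0,1]$, which gives the equality.

In (b), the bound on $t_\pm$ follows from the bound $e^{2\Lambda}$ on the effect of a flip. Output $y$ multiplies $\nu_\pm[o]$ by $\lambda_\pm=(1+ryt_\pm)/2$, and $z=\log(\lambda_+/\lambda_-)$ satisfies $|z|\le2\Lambda$. Since $\alpha$ minimizes $\Gamma$, we have $\Gamma(\alpha')\ge\Gamma(\alpha)+K(\alpha'-\alpha)^2$ for $\alpha'\in[0,1]$. Also $K(\alpha'-\alpha)^2+(\alpha'-\alpha)z\ge-z^2/(4K)$. Therefore

$$e^{-z^2/(4K)}\lambda_+^\alpha\lambda_-^{1-\alpha}\le\frac{\Psi[o,y]}{\Psi[o]}\le\lambda_+^\alpha\lambda_-^{1-\alpha},$$

where the upper bound comes from the choice $\alpha'=\alpha$. Summing over $y$ proves (b). ∎

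The softening costs only a constant factor in the lower bound.

**Lemma 3.** *With $y$ ranging over the outputs of all $n$ users at reliabilities $\boldsymbol\rho$,*

$$\mathbb E\sum_y\Psi[y]\le C\,P_e^*(\mathcal A).$$

*Proof.* Fix $\boldsymbol\rho$. For $T\subseteq V$, let $y^{(T)}$ be $y$ with the coordinates in $T$ flipped. Comparing each $x$ with a nearest point of $\mathcal A_\pm$, and using $\mathbb P(y\mid x)=\mathbb P(y^{(T)}\mid x^{(T)})$, gives

$$\nu_\pm[y]\le\sum_T(e^{2H}/n)^{|T|}P_\pm(y^{(T)}).$$

The same symmetry gives $\mu[y^{(T)}]\le e^{2H|T|}\mu[y]$. If $P_-(y)\ge P_+(y)$, it follows that $P_+(y^{(T)})\le2e^{2H|T|}P_-(y)$. In this case

$$\Psi[y]\le\nu_+[y]\le2\sum_T(e^{4H}/n)^{|T|}\min\{P_+(y^{(T)}),P_-(y)\}.$$

Otherwise the same bound holds with the signs exchanged.

Let $D_T=\sum_{y_{V\setminus T}}\min_\pm P_\pm(y_{V\setminus T})$ be the MAP error, given $\boldsymbol\rho$, when the outputs in $T$ are discarded. Summing the above bounds first over $y_T$ yields

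$$\sum_y\Psi[y]\le4\sum_T(e^{4H}/n)^{|T|}D_T.$$

Each output of user $v$ has probability at least $(1-\rho_v)/2$ under either input. Hence $D_\emptyset\ge D_T\prod_{v\in T}(1-\rho_v)$. As $D_T$ does not depend on the reliabilities in $T$, we get $\mathbb ED_T\le\gamma^{-|T|}P_e^*(\mathcal A)$, where $\gamma=1-\mathbb E\rho>0$. The lemma follows with $C=4\exp(e^{4H}/\gamma)$. ∎

Next we bound the sensitivity of a random subnetwork to small fields. For $W\subseteq V$ and $g\in\mathbb R^W$, let $\mu_{W,g}$ be the Ising model on $W$ with couplings $(J_{ij})_{i,j\in W}$ and fields $g$. Write the mean of $x_v$ under $\mu_{W,g}$ as $\tanh a_v(W,g)$, and define

$$\eta_v(W)=\tfrac12\sup\big\{|a_v(W,g)-a_v(W,g')|:\ \|g-g'\|_\infty\le2\delta\big\}.$$

Let $L_i$ be the mean of $\ell(\eta_v(W))$ when $W$ is a uniform $i$-subset of $V$ and $v$ is uniform in $W$.

**Lemma 4.** *For all integers $0\le w\le n$ and all $s\ge0$,*

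$$\sum_{i=w+1}^nL_i\le nF_0+\frac{ns^2}{2\beta}-w\,\ell(s)+Cn\delta\log n.$$

*Proof.* We start with two deterministic facts. First, $\eta_v(W)\le\eta_v(W\cup\{j\})$ for $j\notin W$. Indeed, a pair of models on $W$ is recovered from models on $W\cup\{j\}$ by subtracting $J_{ij}$ from the fields at each $i\in W$ and sending a common field at $j$ to $+\infty$.

Second, write $W-v=W\setminus\{v\}$ and $J_v=(J_{vj})_{j\in W-v}$. Fixing $x_v=\pm1$ adds the fields $\pm J_v$ to the remaining users. Differentiating their log partition function along the segment between these fields gives

$$a_v(W,g)=g_v+\frac12\int_{-1}^1\sum_{j\in W-v}J_{vj}\tanh a_j(W-v,\,g|_{W-v}+\tau J_v)\,d\tau.$$

Since $|\tanh a-\tanh a'|\le2\tanh(|a-a'|/2)$, we obtain

$$\eta_v(W)\le\delta+\sum_{j\in W-v}|J_{vj}|\tanh\eta_j(W-v)\le\beta+1. \tag{4}$$

Now let $W$ be a uniform $i$-subset, fix $v\ne j$, and condition on $j\in W$. The event $v\in W$ has probability $\frac{i-1}{n-1}\le\frac in$. On this event, $W-v$ is a uniform $(i-1)$-subset of $V-v$ containing $j$. On its complement, $W-v$ is a uniform $i$-subset of $V-v$ containing $j$. When both events are possible, the smaller set can be coupled to lie inside the larger one. Monotonicity of $\eta_j$ therefore gives

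$$\mathbb E\big[1_{\{v,j\in W\}}\tanh\eta_j(W-v)\big]\le\frac in\,\mathbb E\big[1_{\{j\in W\}}\tanh\eta_j(W)\big].$$

Sum (4) over $v\in W$ and use $\sum_v|J_{vj}|\le\beta$. For $\eta=\eta_v(W)$ with $v$ uniform in $W$, this yields

$$\mathbb E\eta\le\delta+b_i\,\mathbb E\tanh\eta,\qquad b_i=\beta i/n. \tag{5}$$

If $b_i<1$, then $L_i\le\mathbb E\eta\le\min\{\beta+1,\delta/(1-b_i)\}$. The $b_i$ are spaced $\beta/n$ apart, so these indices contribute at most $\beta+1+(n\delta/\beta)(1+\log n)$ in total.

For any $i\ge1$, let $\eta_i^*$ be the unique positive solution of $z=\delta+b_i\tanh z$. Suppose $b_i\ge1$, and put

$$m=\tanh\eta_i^*,\qquad\lambda=\frac m{1-b_i+b_im^2}.$$

The denominator is positive, since $b_i(1-m^2)\le b_im/\eta_i^*<1$. The function $z\mapsto\lambda(z-\delta-b_i\tanh z)-\ell(z)$ has derivative $\lambda(1-b_i+b_i\tau^2)-\tau$, where $\tau=\tanh z$. This convex quadratic is nonpositive at $\tau=0$ and vanishes at $\tau=m$. So the function is minimized over $z\ge0$ at $\eta_i^*$, which means

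$$\ell(z)\le\ell(\eta_i^*)+\lambda(z-\delta-b_i\tanh z)\qquad(z\ge0).$$

Together with (5), this gives $L_i\le\ell(\eta_i^*)$.

Finally, for $1\le i\le n+1$ let

$$\Phi_i=\max_{\sigma\ge0}\Big\{i\,\ell(\sigma+\delta)-\frac{n\sigma^2}{2\beta}\Big\}.$$

The maximizer is interior and satisfies $\sigma+\delta=\eta_i^*$. Evaluating $\Phi_{i+1}$'s objective there gives $\Phi_{i+1}\ge\Phi_i+\ell(\eta_i^*)$. Hence

$$\sum_{i=w+1}^n\ell(\eta_i^*)\le\Phi_{n+1}-\Phi_{w+1}.$$

Since $\ell$ is 1-Lipschitz and $\eta_{n+1}^*\le2\beta+1$, we have $\Phi_{n+1}\le nF_0+n\delta+2\beta+1$. Also $\Phi_{w+1}\ge w\ell(s)-ns^2/(2\beta)$. Combining these bounds proves the lemma. ∎

For $W\subseteq V$, let $U_W=\sum_\xi\Psi[\xi]$, where $\xi$ ranges over the exactly revealed sentiments of the users outside $W$. Let $\overline U_w$ be the average of $U_W$ over the sets of size $w$.

**Lemma 5.** *For all integers $0\le w\le n$ and all $s\ge0$,*

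$$\overline U_w\ge U_V\,(\cosh s)^w\exp\Big(-nF_0-\frac{ns^2}{2\beta}-Cn^{2/3}\log^2n\Big).$$

*Proof.* Fix a nonempty $W$ and a configuration $\xi$ outside $W$. For $v\in W$ let

$$G_v(W,\xi)=\sum_{x=\pm1}\Psi[\xi,X_v=x]\big/\Psi[\xi].$$

We first show that

$$\frac1{|W|}\sum_{v\in W}\log G_v(W,\xi)\ge-\frac1{|W|}\sum_{v\in W}\ell(\eta_v(W))-\frac{\Lambda^2}K-\frac{CK\log n}{\delta|W|}. \tag{6}$$

Suppose that $|\log(\nu_+[\xi]/\nu_-[\xi])|>K+2\Lambda$. By Lemma 2, $\Psi$ then equals the mass of the same hypothesis before and after $v$ is revealed. So $G_v=1$, and (6) holds.

Otherwise, $\nu_\pm\le\mu\le\nu_++\nu_-$ and $\Lambda\le CK$ imply

$$\nu_\pm(\,\cdot\mid\xi)\le e^{CK}\mu(\,\cdot\mid\xi)=e^{CK}\mu_{W,g},\qquad g_v=h_v+\sum_{j\notin W}J_{vj}\xi_j.$$

Let $t_v^\pm=\tanh a_v^\pm$ be the mean of $x_v$ under $\nu_\pm(\,\cdot\mid\xi)$. The set

$$I_v=\{a_v(W,g+u):\|u\|_\infty\le\delta\}$$

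is a closed interval inside $[-H-1,H+1]$, of length at most $2\eta_v(W)$. Let $e_v^\pm$ be the distance from $a_v^\pm$ to $I_v$.

Choose $u_v=\delta$, $-\delta$ or $0$ according as $a_v^+$ lies above, below or in $I_v$. Let $m(u)$ be the mean vector of $\mu_{W,g+u}$. Jensen's inequality, the domination above, and convexity of the log partition function give, in turn,

$$u^Tt^+\le\log\mathbb E_{\nu_+(\cdot\mid\xi)}e^{u^Tx}\le CK+\log\mathbb E_{\mu_{W,g}}e^{u^Tx}\le CK+u^Tm(u).$$

Since $m_v(u)\in\tanh I_v$, we have $u_v(t_v^+-m_v(u))\ge\delta\operatorname{sech}^2(H+2)\min\{e_v^+,1\}$. Also $e_v^+\le\Lambda+H+1\le C\log n$. Therefore

$$\sum_{v\in W}e_v^+\le CK\delta^{-1}\log n,$$

and the same holds for $e_v^-$. By Lemma 2(b) with $r=1$ and Lemma 1(a),

$$\log G_v\ge-\frac{\Lambda^2}K-\ell\Big(\frac{a_v^+-a_v^-}2\Big)\ge-\frac{\Lambda^2}K-\ell(\eta_v(W))-\frac{e_v^++e_v^-}2.$$

Averaging over $v$ proves (6).

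Now consider the following auxiliary process. Start with $W_n=V$ and the empty observation $\xi_n$. Given $(W_i,\xi_i)$, choose $v_i$ uniformly in $W_i$, and give it the value $x$ with probability proportional to $\Psi[\xi_i,X_{v_i}=x]$. This defines $\xi_{i-1}$ and $W_{i-1}=W_i-v_i$. Each $W_i$ is a uniform $i$-subset. For a fixed order of the users the transition probabilities telescope, and averaging over the order gives

$$\overline U_w=U_V\,\mathbb E\prod_{i=w+1}^nG_{v_i}(W_i,\xi_i).$$

By Jensen's inequality and (6),

$$\log\frac{\overline U_w}{U_V}\ge-\sum_{i=w+1}^nL_i-\frac{n\Lambda^2}K-\frac{CK\log^2n}\delta.$$

Lemma 4 and the choices of $K$ and $\delta$ complete the proof. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* Let $s$ attain the maximum in $F_1$. For $r\in[0,1]$ define

$$R(r)=\sqrt{(1-r^2)\cosh^2s+r^2},\qquad\omega_0(r)=\frac{(1-r^2)\cosh s}{R(r)},\qquad\omega_1(r)=\frac{r^2}{R(r)}.$$

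Lemma 1(b) and the Cauchy–Schwarz inequality give

$$c_\alpha(rt,rt')\ge\omega_0(r)+\omega_1(r)\,c_\alpha(t,t').$$

Apply the lower bound of Lemma 2(b) at reliability $\rho_v$, and its upper bound at reliability $1$. For every observation $o$ not involving $v$, we get

$$\sum_y\Psi[o,Y_v=y]\ge e^{-\Lambda^2/K}\Big(\omega_0(\rho_v)\Psi[o]+\omega_1(\rho_v)\sum_x\Psi[o,X_v=x]\Big).$$

The weights do not depend on $o$. We can thus replace the $n$ measurements, one at a time, by a hidden or a revealed sentiment. Write $\bar\omega_j=\mathbb E\omega_j(\rho)$. Averaging over the independent reliabilities gives

$$\mathbb E\sum_y\Psi[y]\ge e^{-n\Lambda^2/K}\sum_{w=0}^n\binom nw\bar\omega_0^{\,w}\,\bar\omega_1^{\,n-w}\,\overline U_w.$$

Insert Lemma 5 and use the binomial theorem. Since

$$\bar\omega_0\cosh s+\bar\omega_1=\mathbb ER(\rho)=B(\tanh s)\cosh s,$$

we obtain

$$\mathbb E\sum_y\Psi[y]\ge U_V\exp\big(n(F_1-F_0)-Cn^{2/3}\log^2n\big).$$

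The total mass of $\nu_\pm$ is at least $\mu(\mathcal A_\pm)$, so $U_V\ge e^{-K/4}\min_\pm\mu(\mathcal A_\pm)$ by Lemma 2(a). Lemma 3 finishes the proof. ∎

*Proof of Theorem 2.* For $h=0$ and odd $n$, the majority event has probability $\frac12$. Theorem 1 gives the lower bound on the error, uniformly in $J$. Proposition 1 below gives the matching upper bound. ∎

## IV. Network Examples

In this section $h=0$ and $n$ is odd. We show that the complete graph attains $\mathcal E$, that bounded-degree expanders come close to it, and that (2) cannot be relaxed to a constraint on the average strength.

### A. Complete Graph

**Proposition 1.** *Let $J_{ij}=\beta/n$ for all $i\ne j$.*

(a) *For every channel of Section II, $P_e^*\le n^2e^{-n\mathcal E}$.*

(b) *If $\rho$ takes at most one nonzero value, the vote $\operatorname{sign}(\sum_i\rho_iY_i)$, with ties broken arbitrarily, has error at most $2ne^{-n\mathcal E}$. For the BSC this is the majority vote.*

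Part (a) needs one more inequality for Chernoff coefficients.

**Lemma 6.** *For all $t,t'\in(0,1)$ there is an $\alpha\in[0,1]$ such that*

$$\mathbb E\,c_\alpha(\rho t,-\rho t')\le B(t)^\alpha B(t')^{1-\alpha}.$$

*Proof.* By symmetry, assume $t\ge t'$. For $r\in[0,1]$ put

$$a=\operatorname{artanh}(rt),\quad b=\operatorname{artanh}(rt'),\quad p_1=\frac{\operatorname{sech}a}{B(t)},\quad p_2=\frac{\operatorname{sech}b}{B(t')},\quad z=\log\frac{p_2}{p_1}.$$

At $r=\rho$, both $p_1$ and $p_2$ have mean $1$. By continuity, $z(r_0)=0$ for some $r_0\in[0,1]$.

The ratio $a/b$, extended by $t/t'$ at $r=0$, is nondecreasing in $r$. Indeed,

$$r\,\partial_r\log\frac ab=\frac{\sinh2a}{2a}-\frac{\sinh2b}{2b}\ge0.$$

Let $\kappa\ge t/t'\ge1$ be its value at $r_0$, and put $\alpha=1/(1+\kappa)\le\frac12$ and $\zeta=a-\kappa b$. Then $\zeta\le0$ on $[0,r_0]$ and $\zeta\ge0$ on $[r_0,1]$. Moreover,

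$$\partial_r(z-\zeta)=-\frac t{1+rt}+\frac{(\kappa-rt')t'}{1-r^2t'^2}\ge-\frac t{1+rt}+\frac{\kappa t'}{1+rt'}\ge0.$$

As $z$ and $\zeta$ both vanish at $r_0$, it follows that $|\zeta|\le|z|$ on $[0,1]$.

By convexity, $e^{-\alpha z}\le2\alpha e^{-(1-\alpha)z}+(1-2\alpha)e^{\alpha z}$. Hence

$$\cosh(\alpha\zeta)\le\cosh(\alpha z)\le\alpha e^{-(1-\alpha)z}+(1-\alpha)e^{\alpha z}.$$

Since $\alpha a-(1-\alpha)b=\alpha\zeta$, formula (3) gives

$$\frac{c_\alpha(rt,-rt')}{B(t)^\alpha B(t')^{1-\alpha}}=p_1^\alpha p_2^{1-\alpha}\cosh(\alpha\zeta)\le\alpha p_1+(1-\alpha)p_2.$$

Set $r=\rho$ and take expectations. ∎

*Proof of Proposition 1.* With $S=\mathbf 1^Tx$, the prior is $\mu(x)=e^{\beta S^2/(2n)}/Z$. For every $s$,

$$\frac{\beta S^2}{2n}\ge sS-\frac{ns^2}{2\beta},$$

with equality at $s=\beta S/n$. The inequality gives $Z\ge2^ne^{nF_0}$. With $s_j=\beta j/n$, the equality case gives

$$1_{\{\pm S>0\}}e^{\beta S^2/(2n)}\le\sum_{j=1}^ne^{\pm s_jS-ns_j^2/(2\beta)}.$$

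Put $t_j=\tanh s_j$ and $Q_t(y)=\prod_i\frac12(1+\rho_ity_i)$. Multiplying by $\mathbb P(y\mid x)$ and summing over $x$, we obtain

$$P_\pm(y)\le\sum_{j=1}^ne^{n(f(s_j)-F_0)}Q_{\pm t_j}(y). \tag{7}$$

For part (a), use $\min\{\sum_ja_j,\sum_kb_k\}\le\sum_{j,k}\min\{a_j,b_k\}$ for the two sums in (7). Bound each minimum by $a_j^\alpha b_k^{1-\alpha}$, with $\alpha$ chosen by Lemma 6 for $(t_j,t_k)$. After summing over $y$ and averaging over $\boldsymbol\rho$, each of the $n^2$ terms is at most

$$e^{-nF_0}\big(e^{f(s_j)}B(t_j)\big)^{n\alpha}\big(e^{f(s_k)}B(t_k)\big)^{n(1-\alpha)}\le e^{-n\mathcal E}.$$

For part (b), suppose $\rho\in\{0,r\}$. Apply the Chernoff bound with parameter $\operatorname{artanh}(rt)$ to $\sum_{i:\rho_i>0}Y_i$. This gives $\mathbb E\,Q_t\{\sum_i\rho_iY_i\le0\}\le B(t)^n$, and symmetrically for $Q_{-t}$. By (7), the error is at most

$$2\sum_{j=1}^ne^{n(f(s_j)-F_0)}B(t_j)^n\le2ne^{-n\mathcal E}.\qquad∎$$

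For $\beta\le1$ we have $F_0=F_1=0$, in agreement with the threshold $\theta=\frac12$ of [1]. For $\beta>1$ there is a second threshold, in the noise level.

**Proposition 2.** *Consider the BSC with $\beta>1$, and let*

$$a_*(\beta)=\inf_{s>0}\frac{e^{s^2/\beta}-1}{\sinh^2s}.$$

*Then $0<a_*(\beta)\le1/\beta$, with equality on the right if $\beta\le3/2$. If $4p(1-p)\le a_*(\beta)$, then $\mathcal E=F_0$, independently of $p$. Otherwise $\mathcal E<F_0$.*

*Proof.* By (1), $F_1=0$ exactly when $1+4p(1-p)\sinh^2s\le e^{s^2/\beta}$ for all $s$, and $F_1>0$ otherwise. The ratio defining $a_*$ is positive and continuous. It tends to $1/\beta$ at $0$ and to infinity at infinity. Finally, $e^x-1\ge xe^{x/2}$ and $\sinh^2s\le s^2e^{s^2/3}$ show that the ratio is at least $1/\beta$ when $\beta\le3/2$. ∎

Up to an additive constant, $F_1$ is here the free energy of the Curie–Weiss model in a random field $\pm\operatorname{artanh}(1-2p)$. The second threshold is the known phase boundary of that model [12].

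### B. Expander Graphs

Let $A$ be the adjacency matrix of a $\Delta$-regular graph whose eigenvalues on $\mathbf 1^\perp$ are at most $\lambda$ in absolute value, and let $J=\beta A/\Delta$. Then

$$\Big|\tfrac12x^TJx-\frac{\beta S^2}{2n}\Big|\le\frac{\beta\lambda n}{2\Delta}.$$

The prior is therefore at most $e^{\beta\lambda n/\Delta}$ times that of the complete graph, and the detectors of Proposition 1 achieve an exponent of at least $\mathcal E-\beta\lambda/\Delta$. For fixed even $\Delta\ge4$, a random $\Delta$-regular graph has $\lambda\le2\sqrt\Delta$ with probability tending to one [13]. Thus networks of bounded degree come arbitrarily close to the optimal exponent.

### C. Star Graph

Join one user to all the others with strength $\beta/2$, so that the *average* of the row sums of $J$ is less than $\beta$. Given the central sentiment $x_0$, the other sentiments are i.i.d. with mean $x_0\tanh(\beta/2)$. Their BSC measurements are i.i.d. with mean $(1-2p)x_0\tanh(\beta/2)$. By Hoeffding's inequality, both majorities equal $x_0$ except with exponentially small probability. This holds even for $\beta\le1$, where $\mathcal E=0$. So Theorem 1 fails if (2) is imposed only on average.

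## V. Numerical Results

Write $F_0(\beta)$ to show the dependence on $\beta$. For the majority vote on the complete graph over the BSC, [1] proves an exponent of at least $F_0(\beta)-F_0(\beta-2C_p)$, with $C_p=(1-2p)^2/(8(1-p)^2)$. The same calculation can be run with the improved constant $C_p=(1-2p)^2/2$ of [2, Theorem 1]. The table compares both with (1), to three decimals. The value $\beta=1.4$ is the example $\theta=0.7$ of [1].

| $\beta$ | $p$ | Bound of [1] | With the constant of [2] | Optimal exponent $\mathcal E$ |
|---|---|---|---|---|
| 1.4 | 0.1 | 0.055 | 0.080 | 0.080 |
| 1.4 | 0.2 | 0.042 | 0.079 | 0.080 |
| 1.4 | 0.3 | 0.026 | 0.047 | 0.052 |
| 1.4 | 0.4 | 0.009 | 0.013 | 0.013 |
| 4 | 0.1 | 0.099 | 0.319 | 0.510 |

For $\beta=1.4$, Proposition 2 places the second threshold at $p\approx0.233$. Below this value, more accurate measurements do not raise the optimal exponent.

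## VI. Conclusion

Among Ising networks with strength at most $\beta$ per user and no external influence, the best error exponent for majority sentiment detection is $\mathcal E=F_0-F_1$, for every symmetric channel that is not noiseless. The exponent estimate of [1] can be raised to (1), and no other detector or network in this class can raise it further. Theorem 1 sets the same limit for supermajorities and all other binary questions about the sentiments, under bounded external influence, when the error is measured relative to that of guessing from the prior.

These results concern the exponential scale. For $\beta\le1$ they show only that exponential decay is impossible, and we do not know the smallest term that can replace $n^{2/3}\log^2n$ in Theorem 1.

## References

[1] T. Tong and R. Negi, "Asymptotic performance analysis of majority sentiment detection in online social networks," arXiv:1611.04654, 2016.

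[2] T. Tong and R. Negi, "Supermajority sentiment detection with external influence in large social networks," arXiv:1710.02882, 2017.

[3] V. U. Prabhu, R. Negi, and M. Rodrigues, "Latent sentiment detection in online social networks: A communications-oriented view," arXiv:1401.2113, 2014.

[4] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025, 2015.

[5] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[7] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," *Proc. FOCS*, 2022.

[8] C. J. Thompson, "Upper bounds for Ising model correlation functions," *Commun. Math. Phys.*, vol. 24, 1971.

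[9] D. Weitz, "Counting independent sets up to the tree threshold," *Proc. STOC*, 2006.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[11] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[12] S. R. Salinas and W. F. Wreszinski, "On the mean-field Ising model in a random external field," *J. Stat. Phys.*, vol. 41, 1985.

[13] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.
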